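\documentclass[10pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}

\newcommand{\pro}{\mathbb{P}}
\newcommand{\ALC}{\mathsf{ALC}}
\newcommand{\PNP}{\mathsf{P}^{\mathsf{NP}}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\flag}{\mathrm{mark}}
\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Example}{Example}

\begin{document}

\title{The Complexity of Bayesian Networks Specified by \\ Description Logics with Sparse or Functional Roles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study inference in a fixed relational Bayesian network specification as a function of the domain size $N$. Our specifications use the description logic $\ALC$, and some of their roles are {\em thin}: either each pair is related with probability $1/N$, or each individual has one random successor. Inference takes time polynomial in $N$. Nevertheless, a single observation can make such a network minimize any prescribed integer polynomial. As a result there is one specification, with one query, whose inference problem is $\mathsf{PP}$-hard when the only input is $N$ in binary notation. Additive approximation is $\PNP$-hard, nearly matching an upper bound of $\mathsf{BPP}^{\mathsf{NP}}$. As $N$ grows, the limits of inferences are exactly the limit-computable reals in $[0,1]$, and convergence is $\Pi^0_3$-complete. The lower bounds carry over to unweighted model counting in two-variable logic with counting quantifiers, a logic that is decidable and domain-liftable.
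\end{abstract}

\section{Introduction}

A relational specification describes a Bayesian network for every population size $N$. Lifted inference exploits the symmetry of these networks, and for two-variable languages it runs in time polynomial in $N$ \cite{Broeck2011,Broeck2014,Kuzelka2021}. Cozman and Mau\'a \cite{Cozman2016} call the cost of inference, with specification and query held fixed, its {\em domain complexity}. They also point out that $N$ may reasonably be written in binary notation, as when one wants to know how the size of a city affects a probability. For such an input, time polynomial in $N$ is exponential time.

Their results do not say whether this cost is necessary for any liftable language. They prove that $\ALC$ has polynomial domain complexity in unary notation, and that its inferences are $\mathsf{PEXP}$-complete in binary notation {\em if the specification is part of the input} \cite[Theorems 14 and 5]{Cozman2016} (see also \cite{Cozman2009}). Their lower bound on binary domain complexity concerns full first-order logic. Meanwhile there are reasons for optimism. Some aggregation operations can be carried out in $O(\log N)$ steps \cite{Kisynski2009}. More generally, a lifted inference is a sum over a fixed number of counters, so one might hope to evaluate it asymptotically, or simply to replace $N$ by infinity.

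In this paper we ask whether these shortcuts exist for $\ALC$ when, as in any actual city, some relationships do not grow with the population. A person has a few acquaintances, and one doctor. We model the first case by a role with probability $1/N$, and the second by a random function. We find that the first shortcut is unavailable unless $\mathsf{P}=\mathsf{NP}$, and that the limit required by the second cannot be computed at all.

To see where the difficulty comes from, suppose each person picks a doctor and a dentist uniformly from the population. Let $A$ and $B$ be disjoint classes with $|A|+|B|=s$. We observe that everyone's doctor is in $A$ and everyone's dentist is in $B$. The likelihood of this observation is
\begin{equation}\label{eq:example}
\left(\frac{|A|\,|B|}{N^2}\right)^{N}
=\left(\frac{s}{2N}\right)^{2N}\left(1-\frac{(|A|-|B|)^2}{s^2}\right)^{N}.
\end{equation}
If $s$ is even and $N$ is much larger than $s^2$, the last factor all but enforces the equation $|A|=|B|$. Higher-degree equations can be handled in the same way. The obstacle is the first factor: it drives $s$ up to order $N$, where the last factor can no longer tell neighboring integers apart. Our main construction holds $s$ near a small power of $N$. The network can then read an instance of a hard problem from the leading digits of $N$, and solve it.

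Section \ref{sec:notation} fixes terminology, and Section \ref{sec:thin} states the main construction. Section \ref{sec:binary} draws its consequences for binary domain sizes, and Section \ref{sec:limits} for limits. Section \ref{sec:counting} transfers the results to counting quantifiers and compares them with earlier work. Section \ref{sec:conclusion} lists what remains open.

{\em Proofs appear in Appendix \ref{app:proofs}.}

\section{Some notation and terminology}\label{sec:notation}

We use the framework of \cite{Cozman2016}. A {\em concept} is a unary relation and a {\em role} is a binary relation. If $r(x,y)$ holds, then $y$ is an {\em $r$-successor} of $x$. An $\ALC$ {\em specification} gives each role, and each of some {\em root} concepts, a rational {\em assessment} in $[0,1]$. Every other concept has a {\em definition axiom}, which equates it with a Boolean combination of concepts and of {\em restrictions} $\exists y: r(x,y)\wedge Y(y)$, where $Y$ is a concept. Definitions are acyclic. On the domain $\{1,\dots,N\}$, the ground atoms of roles and root concepts are independent, each true with the assessed probability, and they determine all other atoms. We write $\pro_N$ for the resulting distribution.

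We rely on the following published results.
\begin{itemize}
\item Deciding whether more than half of the assignments satisfy a propositional formula is $\mathsf{PP}$-complete \cite{Gill1977}, and counting them is $\#\mathsf{P}$-complete \cite{Valiant1979}.
\item Deciding whether a formula is satisfiable and its lexicographically largest satisfying assignment ends in $1$ is $\PNP$-complete under many-one reductions \cite{Krentel1988}.
\item A randomized algorithm with an $\mathsf{NP}$ oracle can approximate any $\#\mathsf{P}$ function within a factor $1+\varepsilon$, with high probability, in time polynomial in the input length and $1/\varepsilon$ \cite{Stockmeyer1985}.
\item From a program that enumerates a set $U\subseteq\mathbb{N}^3$ one can compute an integer polynomial $P$ such that $u\in U$ iff $P(u,v)=0$ for some tuple $v$ of natural numbers. This is the Davis--Putnam--Robinson--Matiyasevich (DPRM) theorem \cite{Matiyasevich1993}.
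\end{itemize}
A real number is {\em limit-computable} if some computable sequence of rationals converges to it. The class $\Pi^0_3$ consists of the properties of the form $\forall\exists\forall$ over a decidable relation \cite{Soare1987}.

\section{Thin roles: Specifications that minimize polynomials}\label{sec:thin}

\begin{Definition}
A specification {\em with thin roles} declares some roles to be thin, instead of assessing them. It has two readings. In the {\em sparse} reading each thin role has assessment $1/N$. In the {\em functional} reading each individual has exactly one successor for each thin role, chosen uniformly and independently.

The specification is {\em fair} if one of the other roles has assessment $1$ and all remaining assessments are $1/2$.
\end{Definition}

In the sparse reading we have, for each $N$, an ordinary $\ALC$ specification; only one number in it changes with $N$. The functional reading amounts to assessing the thin roles at $1/2$ and observing that they are functions. {\em All our theorems hold for both readings.} We put $\kappa=1/2$ in the sparse reading and $\kappa=0$ in the functional one.

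Our lower bounds use a single query atom and a single evidence atom. Given concepts $Q$ and $E$, write
\[
p_N=\pro_N\bigl(Q(1)=1 \mid E(1)=1\bigr),
\]
with $p_N=0$ if the evidence is impossible.

Take an integer polynomial $R(m_1,\dots,m_d)$ of degree $\delta\geq1$, and let $D=\delta+2$. For $s\geq1$, consider the vectors that minimize $R$ among all $m\in\mathbb{N}^d$ with $m_1+\dots+m_d=s$. Give each minimizer the weight
\begin{equation}\label{eq:weight}
\prod_{i=1}^d \frac{1}{m_i!}\exp\left(-\frac{\kappa D\, m_i^2}{s+1}\right),
\end{equation}
and let $\mu(s)$ be the weighted average of $m_1/s$ over the minimizers. Finally, let
\[
s_N=\left(\frac{D\,e^{D+1+\kappa D}}{\ln 2}\,N\right)^{1/(D+2)}.
\]

\begin{Theorem}\label{thm:main}
From $R$ one can compute a fair specification with thin roles, and concepts $Q$ and $E$, with the following properties. The evidence $E(1)=1$ has positive probability for all $N\geq3$. For large $N$, the number $p_N$ is within $O(1/s_N)$ of a convex combination of the numbers $\mu(s)$ with $|s-s_N|=O(s_N^{3/4})$. The implied constants depend only on $R$.
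\end{Theorem}

The numbers $m_i$ are the sizes of $d$ disjoint concepts. The evidence says that every individual passes a local random test, whose probability of success decreases slightly with $R(m)$. As in Expression (\ref{eq:example}), the $N$ repetitions amplify this preference. One further concept, of size $t$, keeps $s$ small. Thin roles reward large values of the product $(s+1)t$, and an ordinary role penalizes them, so $(s,t)$ is confined to the neighborhood of a hyperbola. A lower-order term then selects a place on that hyperbola.

\begin{Example}
Let $R=(m_1^2-2m_2^2)^2$. Minimizers have $m_1/s=2-\sqrt2+O(1/s)$. Hence there is a fair specification for which $p_N$ converges to $2-\sqrt2$. $\Box$
\end{Example}

\section{The complexity of inference with binary domain size}\label{sec:binary}

A single polynomial, in twenty variables, suffices to simulate both optimization and counting. Consider a Boolean circuit that assigns to each input a {\em cost}, written in binary, and a {\em mark} in $\{0,1\}$. Its {\em value} is the fraction of its minimum-cost inputs that have mark $1$.

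\begin{Theorem}\label{thm:circuit}
There is a fixed fair specification with thin roles, with fixed concepts $Q$ and $E$, such that the following holds. Given a circuit with value $p$, and $k$ in unary notation, one can compute in polynomial time a number $N$, in binary notation, with $|p_N-p|\leq2^{-k}$.
\end{Theorem}

\begin{Corollary}\label{cor:hard}
For that specification, with $N$ in binary notation:
\begin{enumerate}
\item[(a)] deciding whether $p_N>1/2$ is $\mathsf{PP}$-hard under many-one reductions;
\item[(b)] for each $\varepsilon\in(0,1/2)$, distinguishing $p_N\geq1-\varepsilon$ from $p_N\leq\varepsilon$ is $\PNP$-hard under many-one reductions;
\item[(c)] computing $p_N$ within $2^{-k}$, for $k$ in unary notation, is $\#\mathsf{P}$-hard under Turing reductions.
\end{enumerate}
\end{Corollary}

By (b), the problem in (a) is not in $\mathsf{PP}$ unless $\PNP\subseteq\mathsf{PP}$. In contrast, with unary domain size $\mathsf{PP}$ contains all $\ALC$ inferences, even when the specification is part of the input \cite[Theorem 14]{Cozman2016}.

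The next result shows that (c) is tight, and that (b) is tight up to the use of randomness.

\begin{Theorem}\label{thm:upper}
Fix any $\ALC$ specification with thin roles, and finite sets $\mathbf{Q}$ and $\mathbf{E}$ of assignments to ground atoms of concepts. Whenever it is defined, $\pro_N(\mathbf{Q}|\mathbf{E})$ can be computed
\begin{enumerate}
\item[(a)] exactly, in time polynomial in $N$;
\item[(b)] within $\varepsilon$, with high probability, in time polynomial in $\log N$ and $1/\varepsilon$, by a randomized algorithm with an $\mathsf{NP}$ oracle;
\item[(c)] within $2^{-k}$, in time polynomial in $\log N$ and $k$, with a $\#\mathsf{P}$ oracle.
\end{enumerate}
\end{Theorem}

\section{A look at limits}\label{sec:limits}

A modeler who knows only that $N$ is large may prefer to report $\lim_N p_N$. By Theorem \ref{thm:upper}(a), the numbers $p_N$ form a computable sequence of rationals. This turns out to be the only constraint on their upper and lower limits.

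\begin{Theorem}\label{thm:limits}
From a program that computes a sequence $q_1,q_2,\dots$ of rationals in $[0,1]$, one can compute a fair specification with thin roles, and concepts $Q$ and $E$, such that
\[
\liminf_N p_N=\liminf_i q_i \qquad\mbox{and}\qquad \limsup_N p_N=\limsup_i q_i.
\]
\end{Theorem}

\begin{Corollary}\label{cor:limits}
For fair specifications with thin roles:
\begin{enumerate}
\item[(a)] the possible values of $\lim_N p_N$ are exactly the limit-computable reals in $[0,1]$;
\item[(b)] deciding whether $p_N$ converges is $\Pi^0_3$-complete;
\item[(c)] no algorithm determines the limit, even under the promise that it exists and is $0$ or $1$.
\end{enumerate}
\end{Corollary}

Table \ref{table:results} gathers our findings.

\begin{table}[t]
\begin{center}
\begin{tabular}{|l|l|l|} \hline
Domain size & Task & Complexity \\ \hline\hline
unary & exact value & polynomial \\ \hline
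binary & constant additive error & $\PNP$-hard, within $\mathsf{BPP}^{\mathsf{NP}}$ \\ \hline
binary & additive error $2^{-k}$ & Turing equivalent to $\#\mathsf{P}$ \\ \hline
binary & comparison with $1/2$ & $\mathsf{PP}$-hard and $\PNP$-hard, within $\mathsf{EXP}$ \\ \hline
$N\to\infty$ & convergence & $\Pi^0_3$-complete \\ \hline
\end{tabular}
\end{center}
\caption{Inference for $\ALC$ with thin roles. In the first four rows the specification and the query are fixed; upper bounds hold for all of them and lower bounds for one. In the last row they are the input.}
\label{table:results}
\end{table}

\section{Counting quantifiers and related work}\label{sec:counting}

The logic $\mathsf{C}^2$ is two-variable first-order logic with counting quantifiers such as $\exists^{=1}$. It contains $\ALC$, and it can say that a role is a function. Let $\#_N\phi$ be the number of models of $\phi$ on the domain $\{1,\dots,N\}$.

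\begin{Corollary}\label{cor:counting}
Theorems \ref{thm:circuit} and \ref{thm:limits}, and Corollaries \ref{cor:hard} and \ref{cor:limits}, remain true when the specification is replaced by two $\mathsf{C}^2$ sentences $\phi$ and $\psi$ over a common vocabulary, and $p_N$ by $\#_N(\phi\wedge\psi)/\#_N\phi$. In particular:
\begin{enumerate}
\item[(a)] unless $\mathsf{P}=\mathsf{NP}$, there is a $\mathsf{C}^2$ sentence $\phi$ for which $\log_2(1+\#_N\phi)$ cannot be computed within additive error $1$ in time polynomial in $\log N$;
\item[(b)] it is undecidable whether two given $\mathsf{C}^2$ sentences satisfy $\#_N\phi_1\leq\#_N\phi_0$ for all large $N$.
\end{enumerate}
\end{Corollary}

A few comparisons with the literature are in order.

\paragraph{Lifted inference}
Model counting in time polynomial in $N$ was established for two-variable logic by Van den Broeck et al.\ \cite{Broeck2011,Broeck2014}. It was extended to one functionality axiom by Kuusisto and Lutz \cite{Kuusisto2018}, and to all of $\mathsf{C}^2$ by Ku\v{z}elka \cite{Kuzelka2021}. Recent algorithms reduce the polynomial cost \cite{Sun2026,Zheng2026}. Corollary \ref{cor:counting}(a) limits this line of work: even approximate counting cannot reach polylogarithmic time for all of $\mathsf{C}^2$, unless $\mathsf{P}=\mathsf{NP}$. The sum over type counts in the proof of Theorem \ref{thm:upper} is the usual one in that literature.

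\paragraph{Spectra}
Jaeger's lower bounds \cite{Jaeger2015}, which underlie \cite[Theorem 8]{Cozman2016}, rest on the difficulty of deciding whether a sentence has {\em any} model of size $N$. That method cannot work here, because the set of model sizes of a $\mathsf{C}^2$ sentence is ultimately periodic \cite{Kopczynski2015}. Our equations are violated by many models of the evidence; they hold only in most of them.

\paragraph{Asymptotic conditional probabilities}
Grove, Halpern and Koller showed how to compute limits of conditional probabilities when the evidence is monadic \cite{Grove1996a}. They also showed, extending work of Liogon'kii, that the corresponding questions are undecidable for full first-order logic \cite{Grove1996b}. The latter is the closest precedent for Corollary \ref{cor:limits}, but it concerns a logic in which finite satisfiability is already undecidable. Finite satisfiability for $\mathsf{C}^2$ is decidable \cite{Pratt2005}. Conditioning matters as well: unconditional first-order probabilities for random unary functions always converge \cite{Lynch1985}.

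\paragraph{Polynomials}
The encoding of subsets by solutions of a quadratic congruence, used for Theorem \ref{thm:circuit}, is due to Manders and Adleman \cite{Manders1978}. De Loera et al.\ \cite{DeLoera2006} derived from it the hardness of polynomial minimization in fixed dimension. Polynomials have also been represented by counts of patterns in a structure, so as to prove undecidability results \cite{Ioannidis1995,Hatami2011}. Those results quantify over all structures, so one may exhibit a structure that encodes a solution. Here a random structure must arrive at the solution by itself, and that is the content of Theorem \ref{thm:main}.

\section{Conclusion}\label{sec:conclusion}

We have shown that polynomial domain complexity does not imply a simple dependence on the domain size. In $\ALC$ with sparse or functional roles, one fixed inference encodes arbitrary counting and optimization problems in the digits of $N$, and limits of inferences are as complex as limits of computable sequences can be.

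Some gaps remain. We have not located the exact comparison with a threshold, for which Theorem \ref{thm:upper} gives only an exponential upper bound. Our specifications use many thin roles together with dense ones, and we do not know what happens with a single thin role, or with no roles of probability $1/2$. Finally, our evidence is extremely improbable, and this is essential to the construction; it would be useful to find conditions on the evidence that guarantee fast inference.

\appendix

\section{Proofs}\label{app:proofs}

Let $[m]/N$ be the probability that an individual has a successor, through a given thin role, in a given set of $m$ individuals. Thus $[m]=m$ in the functional reading, and $[m]=N(1-(1-1/N)^m)$ in the sparse one. In both readings $[1]=1$, and for $0\leq m\leq N$ the Bonferroni inequalities give
\begin{equation}\label{eq:bracket}
m/2\leq[m]\leq m, \qquad [m]=m-\kappa\,m(m-1)/N+O(m^3/N^2).
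\end{equation}
For a vector, brackets apply to each coordinate.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Adding a multiple of $(1+\sum_i m_i)^\delta$ to $R$ does not change the minimizers for any $s$. So assume that $R$ has nonnegative coefficients. Pad its monomials with an extra variable $m_0=1$, and write
\[
R(m)=\sum_{I\in\{0,\dots,d\}^D}\rho_I\, m_{I_1}\cdots m_{I_D}, \qquad \rho_I\in\mathbb{N}.
\]
Let $C$ be a power of two with $C\geq2\max_I\rho_I$, and put
\begin{equation}\label{eq:h}
h(m)=\sum_I(1-\rho_I/C)\,m_{I_1}\cdots m_{I_D}=\Bigl(1+\sum_{i=1}^d m_i\Bigr)^D-R(m)/C.
\end{equation}

\medskip\noindent{\em Step 1: The specification.}
Root concepts with assessment $1/2$ give each individual the binary codes of three items: a label in $\{\mathrm{none},T,S_0,S_1,\dots,S_d\}$, a tuple $I\in\{0,\dots,d\}^D$, and a number $J\in\{0,\dots,C-1\}$. Each label defines a concept, and $S$ denotes the union of $S_1,\dots,S_d$. There are thin roles $r_j,r'_j$ for $1\leq j\leq D$, and $r''_j$ for $1\leq j\leq D+1$. There are also roles $f_0,\dots,f_{2D+2}$ with assessment $1/2$.

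An individual {\em passes} if its three codes are valid and the following conditions hold.
\begin{enumerate}
\item $J\geq\rho_I$, and it has an $r_j$-successor in $S_{I_j}$ for each $j\leq D$.
\item It has an $r'_j$-successor in $T$ for each $j\leq D$.
\item If it is in $T$, it has an $r''_j$-successor in $S$ for each $j\leq D+1$. If it is in $S$, it has an $r''_j$-successor in $S_0$ for each $j\leq D+1$. Otherwise it has an $r''_j$-successor in $S_0$ for each $j\leq D$.
\item If it is in $T$, it has no $f_0$-successor in $S\cup S_0$.
\item It has no $f_j$-successor in $S_0$ for $1\leq j\leq 2D+2$.
\end{enumerate}
The negation of all this is an $\ALC$ formula, which defines a concept $\mathsf{fail}$. Take a role $\mathsf{all}$ with assessment $1$, and define $E(x)$ as $\neg\exists y:\mathsf{all}(x,y)\wedge\mathsf{fail}(y)$. So the evidence says that everybody passes. Define $Q(x)$ to say that the tuple of $x$ has $I_1=1$.

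Write $o=|S_0|$, $m_i=|S_i|$ for $i\geq1$, $s=|S|$, $t=|T|$, and $c=D+1$. Given the labels, distinct individuals pass independently, as each test reads only the individual's own codes and outgoing roles. The five conditions use disjoint sets of roles. Hence, up to a factor that depends only on $N$, the joint probability of the evidence and of the sizes $(o,m,t)$ is
\begin{multline}\label{eq:full}
\frac{N!}{o!\,t!\,(N-o-s-t)!\,\prod_i m_i!}\;
h_o([m])^N\,[t]^{DN} \\
\times\left(\frac{[s]^c}{N}\right)^{t}\left(\frac{[o]^c}{N}\right)^{s}[o]^{D(N-s-t)}\;
2^{-(s+o)t}\;2^{-(2D+2)oN},
\end{multline}
where $h_o$ is the sum over $I$ in (\ref{eq:h}), taken with $m_0=[o]$. This is positive exactly when $o,s,t\geq1$. Thus the evidence is possible for all $N\geq3$.

Compare $(o,m,t)$ with $(1,m,t)$, for $o\geq2$. The multinomial coefficient is larger by a factor of at most $N^{o-1}$. Also $[o]\leq o\leq 2^{o-1}$, and $h_o\leq o^Dh_1$ because the coefficients $1-\rho_I/C$ are positive. So the ratio of the two values of (\ref{eq:full}) is at most
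\[
N^{o-1}\,o^{(2D+1)N}\,2^{-(2D+2)(o-1)N}\leq(N2^{-N})^{o-1}.
\]
Given the evidence, then, $o=1$ except with probability $O(N2^{-N})$. We condition on $o=1$ from now on. The probability of $(m,t)$ is then proportional to
\begin{equation}\label{eq:W}
W(m,t)=\frac{h([m])^N\,[t]^{DN}\,[s]^{ct}\,2^{-(s+1)t}}{t!\,\prod_i m_i!}\;\prod_{j=1}^{s+t}\left(1-\frac jN\right).
\end{equation}

\medskip\noindent{\em Step 2: The size of $S$.}
Introduce
\[
y=(s+1)t,\quad y_0=\frac{DN}{\ln2},\quad \eta=\frac{y}{y_0},\quad
\omega=y_0^{1/(c+1)},\quad \zeta=\frac{s+1}{y^{1/(c+1)}}.
\]
Then $N=\Theta(\omega^{c+1})$, $t=y^{c/(c+1)}/\zeta$, and $(s+1)^c/t=\zeta^{c+1}$. Put $g(\eta)=\eta-1-\ln\eta\geq0$ and $L=\ln W-DN(\ln y_0-1)$. Note that
\[
\ln\bigl(y^{DN}2^{-y}\bigr)=DN(\ln y_0-1)-DNg(\eta).
\]
In (\ref{eq:W}), use $h([m])\leq(s+1)^D$, $[t]\leq t$, $[s]\leq s+1$ and $t!\geq(t/e)^t$, and bound the last product and each $1/m_i!$ by $1$. For all $(m,t)$ we obtain
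\begin{equation}\label{eq:crude}
L\leq-DNg(\eta)+y^{c/(c+1)}\,\frac{1+(c+1)\ln\zeta}{\zeta}.
\end{equation}
By (\ref{eq:bracket}), $DN\ln([t]/t)=-\kappa Dt+O(1+t^2/N)$. So when $t=O(\omega^c)$ the bound improves to
\begin{equation}\label{eq:fine}
L\leq-DNg(\eta)+y^{c/(c+1)}\chi(\zeta)+O(\omega^{c-1}),
\qquad \chi(\zeta)=\frac{1-\kappa D+(c+1)\ln\zeta}{\zeta}.
\end{equation}
We have $\chi'(\zeta)=(c+\kappa D-(c+1)\ln\zeta)/\zeta^2$. Therefore $\chi$ increases up to $\zeta_0=e^{(c+\kappa D)/(c+1)}$ and decreases afterwards. Moreover $\chi(\zeta_0)=(c+1)/\zeta_0>0$, $\chi''(\zeta_0)<0$, and $\zeta_0\omega=s_N$.

Take as a reference point $s+1=\lceil\zeta_0\omega\rceil$, $t=\lceil y_0/(s+1)\rceil$, and any $m$ with sum $s$. This is feasible for large $N$, since $t=\Theta(\omega^c)=o(N)$. At this point, the estimates behind (\ref{eq:fine}) lose the following amounts in the logarithm:
\begin{itemize}
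\item $O(s+N/s^2)$ for $h([m])^N$, by (\ref{eq:bracket}) and because $R([m])=O(s^{D-2})$;
\item $O(t/s+ts/N)$ for $[s]^{ct}$;
\item $O(\log t+s\log s)$ for the factorials;
\item $O((s+t)^2/N)$ for the last product.
\end{itemize}
As $c\geq4$, each of these is $O(\omega^{c-1})$. Furthermore $y=y_0+O(\omega)$, so $Ng(\eta)=O(1)$, $y^{c/(c+1)}=\omega^c+O(1)$, and $\zeta=\zeta_0+O(1/\omega)$. Thus the reference point satisfies
\begin{equation}\label{eq:lower}
L\geq\chi(\zeta_0)\,\omega^c-O(\omega^{c-1}).
\end{equation}

Call $(m,t)$ {\em heavy} if $W(m,t)$ is at least $e^{-\omega}$ times the reference value. The other points have total probability at most $(N+1)^{d+1}e^{-\omega}$. A heavy point also satisfies (\ref{eq:lower}), so it has $L>0$ for large $N$.

Now (\ref{eq:crude}) has two consequences for a heavy point. First, its last fraction is positive, so $\zeta>1/e$. Second, that fraction is bounded above, so $g(\eta)=O(\eta^{c/(c+1)}/\omega)$. Since $g$ grows linearly at infinity, $\eta$ is bounded. Hence $g(\eta)=O(1/\omega)$, and $\eta=1+O(\omega^{-1/2})$. It follows that $t=O(\omega^c)$, so (\ref{eq:fine}) applies. Together with (\ref{eq:lower}) it gives $\chi(\zeta)\geq\chi(\zeta_0)-O(\omega^{-1/2})$, and thus $\zeta=\zeta_0+O(\omega^{-1/4})$. Every heavy point therefore has
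\begin{equation}\label{eq:window}
s=\zeta\,\eta^{1/(c+1)}\omega-1=s_N+O(s_N^{3/4}).
\end{equation}

\medskip\noindent{\em Step 3: The partition of $S$.}
Condition on a value of $s$ in the range (\ref{eq:window}), so that $N=\Theta(s^{D+2})$. By (\ref{eq:W}), the probability of $m$ is proportional to $h([m])^N/\prod_i m_i!$. Let $\sigma=1+\sum_i[m_i]$. From (\ref{eq:bracket}),
\[
\sigma=s+1-\frac{\kappa}{N}\Bigl(\sum_i m_i^2-s\Bigr)+O\Bigl(\frac{s^3}{N^2}\Bigr),
\qquad R([m])=R(m)+O\Bigl(\frac{s^{D-1}}{N}\Bigr).
\]
Hence $R([m])/\sigma^D=R(m)/(s+1)^D+O(1/(sN))$. Since $h([m])=\sigma^D-R([m])/C$, we get
\[
N\ln h([m])=\gamma-\frac{\kappa D}{s+1}\sum_i m_i^2+N\ln\left(1-\frac{R(m)}{C(s+1)^D}\right)+O(1/s),
\]
where $\gamma$ does not depend on $m$.

The values $R(m)$ are integers. So if $m$ is not a minimizer, the third term is below its maximum by at least $N/(C(s+1)^D)=\Omega(s^2)$. The second term and $\ln\prod_i m_i!$ are $O(s\log s)$, and there are at most $(s+1)^d$ vectors $m$. The non-minimizers thus have total probability $e^{-\Omega(s^2)}$. On the minimizers the third term is constant, so their probabilities are proportional to (\ref{eq:weight}), up to factors $1+O(1/s)$. Consequently the conditional expectation of $m_1/s$ is $\mu(s)+O(1/s)$.

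\medskip\noindent{\em Step 4: The query.}
Given all labels and the evidence, the tuple $I$ of individual $1$ has probability proportional to $(1-\rho_I/C)\prod_j[m_{I_j}]$. The terms containing $\rho_I$ add up to $R([m])/C=O(s^{D-2})$. So the query has probability
\[
\frac{[m_1]\,\sigma^{D-1}-O(s^{D-2})}{\sigma^D-O(s^{D-2})}=\frac{m_1}{s}+O(1/s).
\]
Averaging over $m$, and then over $s$, completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:circuit}]
Suppose the circuit has $n$ inputs and $r$ cost bits, and is made of NAND gates. Let $K$ be $k$ plus a sufficiently large constant. In this proof, implied constants do not depend on the circuit.

\medskip\noindent{\em Step 1: A linear congruence.}
Take a $0/1$ variable for each input, and two variables $g,g'$ for each gate. If the gate reads $v$ and $v'$, impose $v+v'+2g+g'=3$. This forces $g$ to be the output of the gate, and it determines $g'$. Let $\xi\in\{0,1\}^\ell$ list all the variables.

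Each left side lies between $0$ and $5$. Reading the left sides as digits in base $6$, we merge the equations into one equation $a_0(\xi)=b$. Here $a_0$ is a linear form, and $0\leq a_0(\xi),b<H$, where $H$ is $6$ to the number of gates. The solutions, which we call {\em computations}, are in bijection with the inputs of the circuit. The cost and the mark are linear forms in $\xi$ as well. Put
\[
\lambda=2^{r+1}(n+K),\qquad V=2^r\lambda,\qquad
a(\xi)=a_0(\xi)+H\bigl(\flag(\xi)+2\lambda\,\cost(\xi)\bigr)=\sum_{j=1}^{\ell}a_j\xi_j,
\]
and let $G$ be the least power of two above $4H(V+1)$. Note that $0\leq a(\xi)<G$. For $q\in\{0,1\}$ and an integer $w$ with $|w|\leq V$, consider
\begin{equation}\label{eq:congruence}
a(\xi)\equiv b+H(q+2w)\pmod G.
\end{equation}
The two sides differ by less than $G$, so the congruence holds only if they are equal. Thus (\ref{eq:congruence}) holds iff $\xi$ is a computation, $q=\flag(\xi)$, and $w=\lambda\,\cost(\xi)$.

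\medskip\noindent{\em Step 2: Packing $\xi$ into one integer.}
This step follows \cite{Manders1978}. Let $\pi_j$ be the $j$th odd prime, and let $B=\prod_{j\leq\ell}\pi_j^\nu$, with $\nu$ to be chosen later. Pick $c_j\in\{1,\dots,2G\}$, not divisible by $\pi_j$, such that $\theta_j=c_jB/\pi_j^\nu$ is congruent to $a_j$ modulo $G$. This is possible because the congruence has two solutions in that range, and they differ by $G$. Write
\[
\theta(\xi)=\sum_j\theta_j\xi_j,\qquad A=\sum_j\theta_j,\qquad \Delta=\frac BA\geq\frac{3^\nu}{2G\ell}.
\]
We will have $\Delta\geq2$.

Modulo $\pi_j^\nu$, we have $A\equiv\theta_j$, which is a unit, and $\theta(\xi)\equiv\theta_j\xi_j$. So $\pi_j$ never divides both $x$ and $A-x$. Hence $\pi_j^\nu$ divides $x(A-x)$ iff $x\equiv0$ or $x\equiv\theta_j$ modulo $\pi_j^\nu$. By the Chinese remainder theorem, for every integer $x$,
\begin{equation}\label{eq:packing}
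B \mbox{ divides } x(A-x) \quad\Longleftrightarrow\quad x\equiv\theta(\xi)\!\!\pmod B \mbox{ for some } \xi,
\end{equation}
and this $\xi$ is unique.

\medskip\noindent{\em Step 3: A fixed polynomial.}
By iterating the map $(i,j)\mapsto(i+j)^2+i$, obtain an injective polynomial $z=z(A,B,G,H,V,b)$ on $\mathbb{N}^6$ that is at least as large as each argument. Consider the twenty variables
\[
m_1,\,m_2,\quad q,\,q',\quad A,\,B,\,G,\,H,\,V,\,b,\quad \alpha,\,\alpha',\quad x^\pm,\,y^\pm,\,u^\pm,\,w^\pm,
\]
and let $s$ denote their sum. Abbreviate $M=AB$, $x=x^+-M$, $y=y^+-M$, $u=u^+-M$ and $w=w^+-V$. Let $R$ be the sum of the squared differences between the sides of these equations:
\begin{gather}
z^5+\alpha=s,\qquad s+\alpha'+1=(z+1)^5,\qquad q+q'=1,\qquad q'm_1=0,\qquad q\,m_2=0,\notag\\
x^++x^-=2M,\qquad y^++y^-=2M,\qquad u^++u^-=2M,\qquad w^++w^-=2V,\notag\\
x(A-x)=By,\qquad x=b+H(q+2w)+Gu.\label{eq:system}
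\end{gather}
The polynomial $R$ does not depend on the circuit. Our specification is the one that Theorem \ref{thm:main} gives for $R$.

From now on, let $z$ be the code of the six numbers built in Steps 1 and 2. Choose $N$ with $|s_N-(z+1/2)^5|\leq1$. This takes polynomial time, by inverting the formula for $s_N$ numerically. Since $s_N^{3/4}=O(z^{15/4})=o(z^4)$, once $z$ exceeds a constant all values of $s$ in Theorem \ref{thm:main} satisfy $z^5\leq s<(z+1)^5$. Fix such an $s$.

In any solution of the equations with sum $s$, the first two equations force the six parameters to take their intended values, and they fix $\alpha$ and $\alpha'$. The variables other than $m_1,m_2$ then have a fixed sum $s'=O(z^4)$, which is less than $s$. Also $(m_1,m_2)$ is $(s-s',0)$ if $q=1$, and $(0,s-s')$ if $q=0$. Thus
\begin{equation}\label{eq:readout}
m_1/s=q+O(1/z).
\end{equation}
So the solutions correspond exactly to the integer tuples $(x,y,u,w,q)$ that satisfy (\ref{eq:system}), with $|x|,|y|,|u|\leq M$, $|w|\leq V$ and $q\in\{0,1\}$.

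Call a solution {\em proper} if $x=\theta(\xi)$ for some $\xi$. By (\ref{eq:packing}), any other solution has $|x|\geq B-A\geq B/2$. Because $\theta(\xi)\equiv a(\xi)\pmod G$, Step 1 shows that there is exactly one proper solution for each computation $\xi$, and no other. It has $q=\flag(\xi)$ and $w=\lambda\,\cost(\xi)$. Its coordinates $x$, $y=x(A-x)/B$ and $u=\lfloor x/G\rfloor$ all lie in $[0,A]$. In particular solutions exist, so the minimizers of $R$ are the solutions.

\medskip\noindent{\em Step 4: The weights.}
Exchanging $q$ with $q'$, and $m_1$ with $m_2$, does not affect (\ref{eq:weight}). So the weight of a solution is proportional to $\beta_M(x)\beta_M(y)\beta_M(u)\beta_V(w)$, where
\[
\beta_M(x)=\frac{M!^2\;e^{-2\kappa Dx^2/(s+1)}}{(M+x)!\,(M-x)!}
=e^{-2\kappa Dx^2/(s+1)}\prod_{j=1}^{|x|}\left(1-\frac{2j-1}{M+j}\right),
\]
and $\beta_V$ is defined likewise. Recall that $\sum_{j\leq|x|}(2j-1)=x^2$, and that $M,V\leq s$. For $|x|\leq|x'|\leq M$ we obtain
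\[
1-\frac{(D+1)x^2}{M}\leq\beta_M(x)\leq1,\qquad
\frac{\beta_M(x')}{\beta_M(x)}\leq e^{-(x'^2-x^2)/(2M)},\qquad
\beta_M(x)\geq e^{-(D+2)M},
\]
where the last bound uses $\binom{2M}{M}\leq4^M$. The same bounds hold with $V$ in place of $M$.

Let $\beta^*\geq e^{-(D+2)V}$ be the value of $\beta_V$ at $\lambda$ times the minimum cost. There are three kinds of solutions.
\begin{itemize}
\item A proper solution of minimum cost has weight $\beta^*(1-O(1/\Delta))$, because $A^2/M=1/\Delta$.
\item The other proper solutions have total weight at most $2^n\beta^*e^{-\lambda^2/(2V)}=2^n\beta^*e^{-n-K}\leq2^{-K}\beta^*$.
\item There are $O(MV)$ improper solutions, since $x,w,q$ determine $y$ and $u$. Each has weight at most $e^{-B^2/(8M)}=e^{-\Delta/8}$. Their total weight is $O(MV)\,e^{(D+2)V-\Delta/8}\beta^*$.
\end{itemize}
The numbers $V$ and $G$ have polynomially many bits and do not depend on $\nu$. Moreover $\ln M=O(\nu\ell\log(\ell+1))$, while $\Delta\geq3^\nu/(2G\ell)$. So a polynomially large $\nu$ makes $\Delta\geq2^K$, and makes the last total at most $2^{-K}\beta^*$. It also makes $z\geq B\geq2^K$.

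By (\ref{eq:readout}), it follows that $\mu(s)=p+O(2^{-K})$ for all the relevant $s$. Theorem \ref{thm:main} now gives $p_N=p+O(2^{-K})$, and this error is at most $2^{-k}$ by the choice of $K$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:hard}]
Let $\varphi$ be a formula with $n\geq1$ variables and $a$ satisfying assignments. Build a circuit with $n+1$ input bits. An input $(0,v)$ has cost $0$ and mark $\varphi(v)$. The input $(1,0,\dots,0)$ has cost $0$ and mark $0$. All other inputs have cost $1$. The value is $a/(2^n+1)$. It exceeds $1/2$ iff $a>2^{n-1}$, and it differs from $1/2$ by more than $2^{-n-2}$. Taking $k=n+3$ in Theorem \ref{thm:circuit} proves (a). With the same $k$, an approximation of $p_N$ within $2^{-k}$ determines $a$ by rounding, and this proves (c).

For (b), read an assignment $v$ as a binary number. Its cost is $2^n-1-v$ if it satisfies $\varphi$, and $2^n$ otherwise. Its mark is $1$ iff it satisfies $\varphi$ and ends in $1$. The value of this circuit is $1$ on positive instances of Krentel's problem and $0$ on negative ones. Take $k$ with $2^{-k}\leq\varepsilon$.
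\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
A {\em type} is a truth assignment to the root concepts and to the restrictions in the specification. It determines the truth value of every concept. Fix a map $\tau$ from individuals to types, with $n_i$ individuals of type $i$, and give each concept the extension that $\tau$ prescribes. By induction along the acyclic definitions, $\tau$ lists the actual types iff the root concepts and outgoing roles of each individual $x$ produce $\tau(x)$ under these extensions. These $N$ events are independent, and their probabilities have the form $P_{\tau(x)}(n)$. Hence
\begin{equation}\label{eq:types}
\pro_N(\mathbf{E})=\sum_{n}F(n)\prod_i P_i(n)^{n_i},
\end{equation}
where $F(n)$ counts the maps with counts $n$ that agree with $\mathbf{E}$. This number is a sum of a bounded number of multinomial coefficients. There is a similar formula for $\pro_N(\mathbf{Q},\mathbf{E})$, whose terms are no larger.

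The number $P_i(n)$ is a constant times one factor for each role. Type $i$ forbids successors in a set of some size $f$, and requires successors in some number $j$ of other sets. For a functional role, the factor is the proportion of individuals that meet all these conditions. For a role with assessment $\alpha$, it is $(1-\alpha)^f$ times the probability that each required set contains a successor outside the forbidden set. By inclusion--exclusion, the latter probability is a signed sum of $2^j$ powers of $1-\alpha$. It is zero if some required set lies inside the forbidden set, and at least $\alpha^j$ otherwise. These formulas prove (a), since (\ref{eq:types}) has $N^{O(1)}$ terms.

They also let us decide whether a term of (\ref{eq:types}) vanishes and, if it does not, compute its logarithm within $2^{-K}$, in time polynomial in $\log N$ and $K$. Indeed, a nonzero $\alpha$ is either a constant or $1/N$, so cancellation in the signed sum costs $O(\log N)$ bits. Exponentials, logarithms and $\ln\Gamma$ can be evaluated to the required precision in polynomial time \cite{Brent2010}.

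Using binary search with an $\mathsf{NP}$ oracle, find a number $L^*$ within $1$ of the logarithm of the largest term of (\ref{eq:types}). Multiply the terms of both sums by $2^Ke^{-L^*}$, and approximate each result within $1$ by a nonnegative integer. These integers have $K+O(1)$ bits and are computable in polynomial time, so the two new sums are values of $\#\mathsf{P}$ functions. The new sum for $\mathbf{E}$ is $\Omega(2^K)$, and each sum has error at most $N^{O(1)}$. For a suitable $K=k+O(\log N)$, their ratio is therefore within $2^{-k}$ of $\pro_N(\mathbf{Q}|\mathbf{E})$. Computing the sums exactly gives (c). Approximating them by Stockmeyer's algorithm gives (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limits}]
Write $q_i=a_i/b_i$, with integers $0\leq a_i\leq b_i$ and $b_i\geq1$. We describe a program that enumerates triples $(j_i,a_i,b_i)$. By the recursion theorem \cite{Soare1987}, the program may use the polynomial $P$ that the DPRM theorem assigns to the program itself, and it can be obtained effectively.

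Start with $j_1=5$. At stage $i$, output $(j_i,a_i,b_i)$. Then search for a tuple $v$ with $P(j_i,a_i,b_i,v)=0$; one exists, because the triple has already been output. Put $z_i=j_i+a_i+b_i+|v|$, where $|v|$ is the sum of the entries of $v$, and put $j_{i+1}=4z_i$.

Take the variables $m_1,m_2,z,\alpha,\alpha',j,a,b,v,\beta,\gamma,\gamma'$, with sum $s$, and the equations
\begin{gather*}
z^2+\alpha=s,\qquad s+\alpha'+1=(z+1)^2,\qquad j+a+b+|v|+\beta=z,\\
P(j,a,b,v)=0,\qquad b\,m_1+\gamma=a(m_1+m_2),\qquad \gamma+\gamma'+1=b.
\end{gather*}
Let $R_0$ be the sum of the squared differences between their sides, and apply Theorem \ref{thm:main} to $R=(s+1)R_0-j$. Since $j\leq s$, we have $R\geq1$ unless all equations hold. So when solutions with sum $s$ exist, the minimizers are the solutions with the largest $j$.

In a solution, $z=\lfloor\sqrt s\rfloor$, the triple $(j,a,b)$ comes from some stage $i$, and the variables other than $m_1,m_2$ add up to at most $5z$. Also $m_1=\lfloor q_i(m_1+m_2)\rfloor$, so $m_1/s=q_i+O(1/z)$. Conversely, if $z\geq5$, then every zero of $P$ with $j+a+b+|v|\leq z$ extends to a solution with sum $s$.

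Let $i(z)$ be the last stage that has such a zero. Then $\mu(s)=q_{i(z)}+O(1/z)$ for $z\geq z_1$, and $i(z)\to\infty$. By Theorem \ref{thm:main}, all limit points of $p_N$ lie between $\liminf q_i$ and $\limsup q_i$.

Moreover $i(z)=i$ whenever $z_i\leq z<4z_i$, because later stages have $j\geq4z_i$. For large $i$, choose $N$ with $|s_N-4z_i^2|\leq1$. All values of $s$ in Theorem \ref{thm:main} then have $z_i\leq z<4z_i$, so $p_N=q_i+o(1)$ as $i\to\infty$. Thus both $\liminf q_i$ and $\limsup q_i$ are limit points of $p_N$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:limits}]
Part (a) follows from Theorems \ref{thm:upper}(a) and \ref{thm:limits}. For (c), let $q_i$ be $1$ if a given machine halts within $i$ steps, and $0$ otherwise.

For (b), the Cauchy condition on the computable sequence $p_N$ is $\Pi^0_3$. Conversely, finiteness of an enumerable set is $\Sigma^0_2$-complete \cite{Soare1987}. So any $\Pi^0_3$ statement can be effectively put in the form ``every $U_a$ is finite'', for a uniformly enumerable family $U_0,U_1,\dots$. Enumerate the family in steps, with at most one new element per step. Let $q_{2i}=2^{-a}$ if step $i$ adds an element to $U_a$, and let all other terms be $0$. This sequence converges iff every $U_a$ is finite. Now apply Theorem \ref{thm:limits}.
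\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:counting}]
Take a specification from Theorem \ref{thm:main}, in the functional reading. Unfold its definitions, drop the role $\mathsf{all}$, and add a unary relation $Z$. Let
\[
\phi=\bigl(\forall x:\neg\mathsf{fail}(x)\bigr)\wedge\bigl(\exists^{=1}x:Z(x)\bigr)\wedge\bigwedge_{r\ \mathrm{thin}}\forall x\,\exists^{=1}y:r(x,y),
\qquad \psi=\exists x:Z(x)\wedge Q(x).
\]
These are $\mathsf{C}^2$ sentences. All interpretations in which the thin roles are functions are equally likely, and individuals are exchangeable. Hence $p_N=\#_N(\phi\wedge\psi)/\#_N\phi$. This transfers every lower bound. The upper bounds in Corollary \ref{cor:limits} use only that the ratio is computable.

Suppose the approximation in (a) were possible for both $\phi$ and $\phi\wedge\psi$, with the specification of Theorem \ref{thm:circuit}. We could then estimate $(1+\#_N(\phi\wedge\psi))/(1+\#_N\phi)$ within a factor $4$. This ratio is within $1/N$ of $p_N$, since $\#_N\phi\geq N$. So we could solve the problem of Corollary \ref{cor:hard}(b), with $\varepsilon=1/100$, in polynomial time. Part (b) follows from Corollary \ref{cor:limits}(c), with $\phi_1=\phi\wedge\psi$ and $\phi_0=\phi\wedge\neg\psi$.
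\end{proof}

\end{document}
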